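# A Short Proof of a Corrected Maximum Principle in Discrete Nonsmooth Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract—**The nonsmooth discrete maximum principle in Shvartsman's 2011 conference paper is false as stated. It fails for a two-step problem with polynomial dynamics, a linear cost and one linear constraint. We prove its conclusions under the added assumption that, near the optimal state, the sets $f(t,x,U(t))$ are convex and each $f(t,\cdot,u)$ is continuous. For the limiting subdifferential with equality constraints, we keep the original strict differentiability assumption and also require each $f(t,\cdot,u)$ to be Lipschitz there. The proof uses no multiplier rule and no subdifferential sum or chain rule. The Michel–Penot case takes one application of Kakutani's theorem, and the limiting case takes one penalty function.

**Keywords.** Discrete maximum principle, Michel–Penot subdifferential, limiting subdifferential, fixed point.

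## I. INTRODUCTION AND PRELIMINARIES

Let $T=\{a,\dots,b-1\}$, $N=n|T|$ and $r=r_1+r_2$, and identify a trajectory with the vector $x=(x(a+1),\dots,x(b))\in\mathbb R^N$. Our subject is the problem

$$
\begin{cases}
\text{Minimize }\varphi_0(x)\\
x(t+1)=f(t,x(t),u(t)),\quad u(t)\in U(t),\quad t\in T,\\
x(a)=x_0,\\
\varphi_j(x)\le0,\quad 1\le j\le r_1,\\
\varphi_j(x)=0,\quad r_1<j\le r,
\end{cases}\tag{1}
$$

where $f:T\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $\varphi_j:\mathbb R^N\to\mathbb R$ and $U(t)\subset\mathbb R^m$.

For smooth data, the classical discrete maximum principle rests on convexity of the sets $f(t,x,U(t))$ on and off the optimal trajectory [2], [5]. Shvartsman [11] stated a version for Lipschitz $\varphi_j$ with convexity only on that trajectory. His argument invokes the multiplier rules of Ioffe [4] and Mordukhovich [10] and two nonsmooth chain rules. Example 1 below refutes the statement, so its hypotheses must be strengthened before it can be proved. Our comments concern [11]; we have not seen the full text of the journal version [12]. Related results include the Michel–Penot multiplier rules of Ye [14] and the maximum principles of Kipka and Gupta [7] for $C^1$ dynamics on manifolds.

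We recall the two subdifferentials. Let $g$ be Lipschitz near $\bar x$. The function

$$
d^Mg(\bar x,h)=\sup_e\,\limsup_{s\downarrow0}\frac{g(\bar x+s(h+e))-g(\bar x+se)}{s}
$$

is finite and sublinear in $h$. It is therefore the support function of a nonempty compact convex set, the *Michel–Penot subdifferential* $\partial^Mg(\bar x)$ [9]. The definition gives $\partial^M(\lambda g)(\bar x)=\lambda\,\partial^Mg(\bar x)$ for every real $\lambda$.

A vector $z$ is a *Fréchet subgradient* of $g$ at $y$ if $g(y+h)\ge g(y)+\langle z,h\rangle-o(|h|)$. The *limiting subdifferential* $\partial^Lg(\bar x)$ consists of the limits of such vectors along sequences $y\to\bar x$ [10]. It is compact, and $\partial^L(\lambda g)(\bar x)=\lambda\,\partial^Lg(\bar x)$ for $\lambda\ge0$.

A map is *strictly differentiable* at a point if its difference from its linearization has Lipschitz constant tending to zero on shrinking neighborhoods of that point.

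Fix an optimal process $(\bar x,\bar u)$ and put $H(t,p,x,u)=\langle p,f(t,x,u)\rangle$. The hypotheses of [11] are as follows.

**(S)** The functions $\varphi_j$ are Lipschitz near $\bar x$. For each $t\in T$, the map $f(t,\cdot,\cdot)$ is continuous near $(\bar x(t),\bar u(t))$, the map $f(t,\cdot,\bar u(t))$ is differentiable at $\bar x(t)$, and the set $f(t,\bar x(t),U(t))$ is convex.

We add one hypothesis.

**(C)** For each $t\in T$, the set $f(t,x,U(t))$ is convex for all $x$ near $\bar x(t)$, and each map $f(t,\cdot,u)$, $u\in U(t)$, is continuous near $\bar x(t)$.

**Theorem 1.** *Assume (S) and (C), and let $\partial=\partial^M$. Then there are*

*(a) a nonzero vector $(\lambda_0,\dots,\lambda_r)$ with $\lambda_j\ge0$ for $0\le j\le r_1$ and $\lambda_j\varphi_j(\bar x)=0$ for $1\le j\le r_1$,*

*(b) subgradients*
$$
z_j=(z_{a+1,j},\dots,z_{b,j})\in\partial(\lambda_j\varphi_j)(\bar x),\qquad 0\le j\le r,\tag{2}
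$$

*(c) a solution $p$ of the adjoint system, in which $z_{a,j}=0$,*
$$
p(t)=H_x(t,p(t+1),\bar x(t),\bar u(t))-\sum_{j=0}^r z_{t,j}\quad(t\in T),\qquad p(b)=-\sum_{j=0}^r z_{b,j},\tag{3}
$$

*for which*
$$
H(t,p(t+1),\bar x(t),\bar u(t))=\max_{u\in U(t)}H(t,p(t+1),\bar x(t),u),\qquad t\in T.\tag{4}
$$

*The same holds with $\partial=\partial^L$ if, in addition, for each $t\in T$ the map $f(t,\cdot,\bar u(t))$ is strictly differentiable at $\bar x(t)$ and each $f(t,\cdot,u)$, $u\in U(t)$, is Lipschitz near $\bar x(t)$.*

These are the conclusions of [11, Theorem 1]. Complementary slackness is printed there for $j=0$ too, which presupposes the normalization $\varphi_0(\bar x)=0$. The only added hypotheses are (C) and the Lipschitz condition in the last sentence.

**Example 1 (the statement in [11] is false).** Let $a=0$, $b=2$, $x_0=0\in\mathbb R^2$, $U(t)=[0,2]$, $r_1=1$ and $r_2=0$. With superscripts denoting coordinates, put

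$$
f(t,x,u)=\big(u(u-1),\,ux^1\big),\qquad \varphi_0=-x^1(2),\qquad \varphi_1=x^1(2)+x^2(2)-x^1(1).
$$

On any trajectory, writing $s=x^1(1)\ge-1/4$ and $v=u(1)$, we have

$$
\varphi_0=v(1-v),\qquad \varphi_1=(v-1)(v+s).
$$

The constraint $\varphi_1\le0$ forces $v\le1$, and hence $\varphi_0\ge0$. Thus $\bar u\equiv0$, $\bar x\equiv0$ is optimal. The data are polynomial and $f(t,0,U(t))=[-1/4,2]\times\{0\}$ is convex, so every hypothesis of [11] holds.

Both subdifferentials reduce to gradients, and $H_x=0$ along the process. Hence (3) gives

$$
p(1)=(\lambda_1,0),\qquad p(2)=(\lambda_0-\lambda_1,-\lambda_1).
$$

Since $u(u-1)$ takes both signs on $[0,2]$, condition (4) requires $\lambda_1=0$ at $t=0$ and $\lambda_0=\lambda_1$ at $t=1$. So $\lambda=0$, contrary to (a).

**Example 2 (the continuity in (C) cannot be dropped).** Keep $a,b,U,r_1,r_2$ and take a scalar state with $x_0=0$. Let $f(t,0,u)=(u-1)^+$, where $s^+=\max\{s,0\}$, and let $f(t,x,u)=0$ for $x\ne0$. Put $\varphi_0=-x(2)$ and $\varphi_1=x(2)-x(1)$.

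Trajectories are nonnegative and satisfy $x(1)x(2)=0$, so feasible ones have $x(2)=0$. The zero process is therefore optimal. It satisfies (S), and all the sets $f(t,x,U(t))$ are convex. But (4) requires $p(1)=\lambda_1\le0$ and $p(2)=\lambda_0-\lambda_1\le0$, which again forces $\lambda=0$.

**Remark 1.** The argument of [11] varies the control at a single time $\theta$, so its multipliers may depend on $\theta$. That weaker statement is true for both subdifferentials under exactly the hypotheses of [11]: for each $\theta\in T$, one can satisfy (a)–(c) together with (4) at $t=\theta$.

**Remark 2.** If $r_2=0$, the limiting version of Theorem 1 holds under (S) and (C) alone. We do not know whether the added Lipschitz condition can be omitted in general when $r_2>0$.

Both remarks are verified at the end of Section II. Beyond elementary analysis, we use only the following result [6].

**Kakutani's Theorem.** *Let $K\subset\mathbb R^d$ be nonempty, compact and convex. If a set-valued map $F:K\rightrightarrows K$ has closed graph and nonempty convex values, then $w\in F(w)$ for some $w\in K$.*

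The plan is to mix finitely many control values into the optimal process and to ask for a cost slightly below the minimum. Some requirement must then be violated, and the normalized vector of violations serves as the multiplier.

The ingredients have known sources. Mixing by convex combinations is classical [2], [5]. Multipliers are read off from violations in McShane's penalty proof [8], and the lowered cost appears in Clarke [1]. Halkin [3] used fixed points for data differentiable at a single point, and Sussmann [13] developed fixed point methods for generalized differentials in a framework that accommodates Michel–Penot subdifferentials. Step 4 is a form of Mordukhovich's method of metric approximations [10]. What this note contributes is the counterexamples and a short direct arrangement of these ideas, notably the fixed point map in Step 3.

## II. PROOF OF THEOREM 1

Discard the inactive inequality constraints, giving them $\lambda_j=0$ and $z_j=0$, and subtract a constant from $\varphi_0$. Then $\varphi_j(\bar x)=0$ for all $j$, and $\bar x$ remains optimal among nearby trajectories.

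**Step 1. Finitely many control values suffice.** Let $\mathcal M$ be the set of $(\lambda,z_0,\dots,z_r)$ satisfying (a), (b) and $|\lambda|=1$. It is compact, because $\partial(\lambda_j\varphi_j)(\bar x)$ is $|\lambda_j|$ times one of the compact sets $\partial(\pm\varphi_j)(\bar x)$, according to the sign of $\lambda_j$. System (3) defines $p$ as a continuous function on $\mathcal M$.

Fix $\delta>0$ and pairs $(t_i,v_i)$ with $t_i\in T$ and $v_i\in U(t_i)$, $1\le i\le k$. Put

$$
g_i(\xi)=f(t_i,\xi,v_i)-f(t_i,\xi,\bar u(t_i)),\qquad w_i=g_i(\bar x(t_i)).
$$

By the finite intersection property, it suffices to find, for each such choice, a point of $\mathcal M$ with

$$
\langle p(t_i+1),w_i\rangle\le\delta,\qquad 1\le i\le k.\tag{5}
$$

**Step 2. Mixing the controls.** For $\alpha\in\mathbb R^k$, let $X(\alpha)\in\mathbb R^N$ be the solution of

$$
x(t+1)=f(t,x(t),\bar u(t))+\sum_{i:\,t_i=t}\alpha_i\,g_i(x(t)),\qquad x(a)=x_0.\tag{6}
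$$

The right side is continuous in $(x(t),\alpha)$ near $(\bar x(t),0)$. It is differentiable at that point, since $\alpha_i(g_i(\xi)-w_i)=o(|\alpha|)$ as $(\xi,\alpha)\to(\bar x(t_i),0)$. Under the additional assumptions for $\partial^L$ it is strictly differentiable, since this remainder is then a product of two Lipschitz factors that both vanish at the point.

By composition, $X$ is continuous near $0$ and differentiable at $0$, strictly so in the limiting case. Also $X(0)=\bar x$. Put $L=X'(0)$, and let $e_i$ be the coordinate vectors of $\mathbb R^k$. The vector $h=Le_i$ solves

$$
h(t+1)=f_x(t,\bar x(t),\bar u(t))\,h(t)+\mathbf 1_{t=t_i}\,w_i,\qquad h(a)=0.
$$

Together with (3), this gives

$$
\langle p(t+1),h(t+1)\rangle-\langle p(t),h(t)\rangle=\sum_j\langle z_{t,j},h(t)\rangle+\mathbf 1_{t=t_i}\langle p(t+1),w_i\rangle .
$$

Summing over $t\in T$ yields $\langle p(t_i+1),w_i\rangle=-\sum_j\langle z_j,Le_i\rangle$. So the goal (5) becomes

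$$
\sum_j\langle z_j,Le_i\rangle\ge-\delta,\qquad 1\le i\le k.\tag{7}
$$

For small $\alpha\ge0$, the right side of (6) is a convex combination of points of $f(t,x(t),U(t))$. By (C), $X(\alpha)$ is then a trajectory of the control system. For $\varepsilon>0$, define the vector of violations $\rho=(\rho_0,\dots,\rho_r)$ by

$$
\rho_0=(\varphi_0+\varepsilon^2)^+,\qquad \rho_j=\varphi_j^+\quad(1\le j\le r_1),\qquad \rho_j=\varphi_j\quad(j>r_1).
$$

By optimality of $\bar x$, there is a small $R>0$, independent of $\varepsilon$, such that

$$
\rho(X(\alpha))\ne0\qquad\text{whenever }\alpha\ge0,\ |\alpha|\le R.\tag{8}
$$

It remains to deduce (7) from (8).

**Step 3. The Michel–Penot case.** Let $C_j=\partial^M\varphi_j(\bar x)$. The set $\langle C_j,h\rangle$ is the interval $[-d^M\varphi_j(\bar x,-h),\,d^M\varphi_j(\bar x,h)]$. Taking $e=h$ in the definition of the left endpoint and $e=0$ in that of the right endpoint, we obtain

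$$
\operatorname{dist}\big(\varepsilon^{-1}\varphi_j(\bar x+\varepsilon h),\ \langle C_j,h\rangle\big)\to0\qquad(\varepsilon\downarrow0).
$$

On bounded sets these functions of $h$ have a common Lipschitz constant for small $\varepsilon$, so the convergence is uniform there.

Let $\Delta=\operatorname{conv}\{e_1,\dots,e_k\}$. The $\varphi_j$ are Lipschitz, and $X(\varepsilon\beta)=\bar x+\varepsilon L\beta+o(\varepsilon)$ uniformly for $\beta\in\Delta$. So, with $\eta=\delta/(r+2)$, we can fix $0<\varepsilon\le\min\{\eta,R\}$ for which all the sets

$$
C_j(\beta)=\big\{c\in C_j:\ |\langle c,L\beta\rangle-\varepsilon^{-1}\varphi_j(X(\varepsilon\beta))|\le\eta\big\},\qquad\beta\in\Delta,
$$

are nonempty. By (8), the unit vector $\lambda(\beta)=\rho(X(\varepsilon\beta))/|\rho(X(\varepsilon\beta))|$ is defined and continuous on $\Delta$. It has the signs required in (a), and

$$
\sum_j\lambda_j(\beta)\,\varphi_j(X(\varepsilon\beta))=|\rho(X(\varepsilon\beta))|-\lambda_0(\beta)\,\varepsilon^2\ge-\varepsilon^2.\tag{9}
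$$

On $\Delta\times C_0\times\dots\times C_r$, consider the map

$$
F(\beta,c)=\Big(\operatorname*{argmin}_{\beta'\in\Delta}\ \sum_j\lambda_j(\beta)\langle c_j,L\beta'\rangle\Big)\times C_0(\beta)\times\dots\times C_r(\beta).
$$

Its values are nonempty and convex, and its graph is closed by continuity. Take a fixed point $(\beta,c)$, and put $\lambda=\lambda(\beta)$ and $z_j=\lambda_jc_j$. Then $(\lambda,z)\in\mathcal M$. Using in turn the minimality of $\beta$, the inclusions $c_j\in C_j(\beta)$, and (9), we get

$$
\sum_j\langle z_j,Le_i\rangle\ \ge\ \sum_j\lambda_j\langle c_j,L\beta\rangle\ \ge\ \frac1\varepsilon\sum_j\lambda_j\varphi_j(X(\varepsilon\beta))-(r+1)\eta\ \ge\ -\delta .
$$

This is (7).

**Step 4. The limiting case.** Give each $\varphi_j$ its own argument $y_j\in\mathbb R^N$, and set

$$
D(\alpha,y)=\Big(\sum_j\big[\rho_j(y_j)^2+|X(\alpha)-y_j|^2\big]\Big)^{1/2}.
$$

Let $(\alpha,y)$ minimize $D+|\alpha|^2$ on the compact set given by $\alpha\ge0$, $|\alpha|\le R$ and $|y_j-\bar x|\le R$ for all $j$. By (8), $D>0$ on this set.

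The value at $(0,\bar x,\dots,\bar x)$ is $\varepsilon^2$, so $|\alpha|\le\varepsilon$ and $|X(\alpha)-y_j|\le\varepsilon^2$. Hence $y_j\to\bar x$ as $\varepsilon\downarrow0$, and the bounds involving $R$ are inactive for small $\varepsilon$. At the minimizer put

$$
\lambda_j^\varepsilon=\frac{\rho_j(y_j)}{D},\qquad z_j^\varepsilon=\frac{X(\alpha)-y_j}{D},\qquad\text{so that}\quad|\lambda^\varepsilon|^2+\sum_j|z_j^\varepsilon|^2=1.\tag{10}
$$

Where it is positive, $D$ is a $C^1$ function of the quantities $\varphi_j(y_j)$ and $X(\alpha)-y_j$. These are Lipschitz in $(\alpha,y)$ near the minimizer, so we may expand $D$ to first order in them. Replacing $y_j$ by $y_j+h$ gives

$$
\lambda_j^\varepsilon\big(\varphi_j(y_j+h)-\varphi_j(y_j)\big)-\langle z_j^\varepsilon,h\rangle\ge-o(|h|).
$$

Thus $z_j^\varepsilon$ is a Fréchet subgradient of $\lambda_j^\varepsilon\varphi_j$ at $y_j$. In particular $|z_j^\varepsilon|\le\ell|\lambda_j^\varepsilon|$, where $\ell$ is a common Lipschitz constant of the $\varphi_j$.

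Replacing $\alpha$ by $\alpha+se_i$ with $s\downarrow0$ gives

$$
\sum_j\langle z_j^\varepsilon,X(\alpha+se_i)-X(\alpha)\rangle+2s\alpha_i\ge-o(s).
$$

Let $\kappa_\varepsilon$ be the Lipschitz constant of $X-L$ on the ball of radius $2\varepsilon$ about $0$. Then $\kappa_\varepsilon\to0$ by strict differentiability, and

$$
\sum_j\langle z_j^\varepsilon,Le_i\rangle\ge-2\varepsilon-(r+1)\kappa_\varepsilon.\tag{11}
$$

By (10), $(\lambda^\varepsilon,z^\varepsilon)$ converges to a unit vector $(\lambda,z)$ along some sequence $\varepsilon\downarrow0$. Since $|z_j|\le\ell|\lambda_j|$, we have $\lambda\ne0$, and (2) holds whenever $\lambda_j=0$. If $\lambda_j\ne0$, then $(\lambda_j/\lambda_j^\varepsilon)z_j^\varepsilon$ is eventually a Fréchet subgradient of $\lambda_j\varphi_j$ at $y_j$ and tends to $z_j$, so (2) holds again.

The signs in (a) are inherited from $\rho$. Dividing $(\lambda,z)$ by $|\lambda|$ gives a point of $\mathcal M$, which satisfies (7) by (11). This proves Theorem 1. ∎

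**Verification of Remark 1.** Use only pairs with $t_i=\theta$. Then $x(\theta)=\bar x(\theta)$ in (6), so each $g_i$ may be replaced by the constant $w_i$. Step 2 now needs only (S), together with strict differentiability of the maps $f(t,\cdot,\bar u(t))$ in the limiting case. The other steps are unchanged.

**Verification of Remark 2.** Let $r_2=0$ and $\gamma=\delta/(r+1)$. Put

$$
\tilde X(\alpha)=\Big(\bar x+L\alpha,\ \sum_i\alpha_i\Big),\qquad \tilde\varphi_j(x,s)=\varphi_j(x)+\gamma s.
$$

For small $\alpha\ge0$ we have $\varphi_j(X(\alpha))\le\tilde\varphi_j(\tilde X(\alpha))$, so (8) holds for the new data. Since $\tilde X$ is affine, Step 4 applies. It gives a unit vector $\lambda\ge0$ and subgradients of the form $(z_j,\gamma\lambda_j)$ with $z_j\in\partial^L(\lambda_j\varphi_j)(\bar x)$. The limit of (11) reads $\sum_j\langle z_j,Le_i\rangle+\gamma\sum_j\lambda_j\ge0$, which implies (7).
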